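# Adaptive Root Anti-Concentration for Exact and Online Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized algorithm changes its behavior when one of its comparisons becomes a tie. General root anti-concentration bounds treat one fixed comparison and then pay for all possible comparisons, of which there may be exponentially many. We remove this loss for algorithms that make irrevocable choices. In each of $n$ stages, the algorithm selects a lowest-scoring block of unused input coordinates. A score increases with its own block and may depend arbitrarily on everything selected earlier. If the $m$ coordinates are independent with densities at most $\kappa$, the expected number of executions that are within $\delta$ of optimal at every stage is at most $(1+\kappa n\delta)^m$. When the scores are $\Gamma$-Lipschitz in $p$ parameters, the local transition constant is therefore at most $\kappa mn\Gamma$, which is sharp within a factor of two. The expected number of executions is $O((\kappa mn\Gamma)^p)$. No algebraic or Pfaffian structure is needed. For greedy and linkage algorithms with fixed $p$, we also prove that with high probability no execution is confined to a tiny set of parameters. Thus a polynomial grid finds an exact empirical optimum, and a certified algorithm finds one in expected polynomial time when the scores can be approximated efficiently. This answers a question of Sharma on the bit complexity of tuning power-mean linkage. In the online setting we obtain $\tilde O(\sqrt{pT})$ regret with logarithmic dependence on the instance size.

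## 1 Introduction

Data-driven algorithm design tunes an algorithm on a sample or a stream of instances (Gupta and Roughgarden, 2017). Performance on one instance jumps at parameters where a comparison changes sign. The probability of such a transition in a short interval controls online regret (Balcan et al., 2018a). The number of pieces controls the cost of empirical risk minimization (ERM) and the regret under limited feedback (Balcan et al., 2020). Efficient ERM, particularly with several parameters, is a central open direction (Balcan et al., 2024).

In response to Balcan et al. (2026), Dewasurendra (2026) found the best universal transition constant for a boundary that is affine in random coefficients. For a unit feature vector $u$, his bound is

$$\mathbb P\{\exists t\in I: a(t)+\langle X,u(t)\rangle=0\}\le \mathcal R_0\operatorname{TV}_I(a)+\mathcal R_1\operatorname{Len}_I(u). \tag{1}$$

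Here $\mathcal R_0$ is the largest density of a unit projection of $X$, and $\mathcal R_1$ is a first-moment analogue. An application to an algorithm sums (1) over all $K$ possible transition equations.

Two obstacles remain. The equations of an actual algorithm can be nonlinear in the instance. They are also selected by the algorithm's earlier decisions, so $K$ can be exponential. Power-mean linkage on $n$ points has both features. It has exponentially many pieces in the worst case (Balcan et al., 2017), and its ERM problem is NP-hard (Sharma, 2026). For this one-parameter family with independent distances, Sharma proves an $O(\kappa n^5\sqrt{\log n})$ bound on the expected number of transitions. His ERM algorithm uses exact real arithmetic and a root-isolation oracle, and he leaves expected polynomial bit complexity open.

We overcome both obstacles for a whole class of algorithms by counting approximate executions. Suppose an algorithm makes $n$ irrevocable choices on $m$ independent coordinates with densities at most $\kappa$, in the sense of Section 2. Allow it to choose, at every stage, any candidate within $\delta$ of the best score. We prove

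$$\mathbb E\,\#\{\text{possible executions}\}\le(1+\kappa n\delta)^m. \tag{2}$$

The number and the form of the comparisons do not appear. Let the scores be $\Gamma$-Lipschitz in $\theta\in[0,1]^p$, and put $\Lambda=\kappa mn\Gamma$. We derive four results.

- A parameter cube of side $r$ contains a transition with probability at most $e^{\Lambda r}-1$. The whole family has at most $(e\lceil\Lambda/p\rceil)^p$ executions in expectation. Both orders are attained.
- For greedy and linkage algorithms with fixed $p$, a grid of polynomial size produces every execution with high probability. Grid search is then an exact ERM algorithm.
- If the scores admit efficient polynomial approximation, all executions can be listed without error in expected polynomial time on a Turing machine. This settles Sharma's question. For power-mean linkage we also reduce the transition bound to $2\kappa n^3\sqrt{\log n}$.
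- Against an adaptive smoothed adversary, piecewise-constant losses have regret $O(\sqrt{pT\log(\Lambda T)})$. For fixed $p$, semi-bandit regret against an oblivious adversary is $\tilde O(\sqrt{\Lambda^pT})$.

With one stage and additive scores, (2) is a version of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Our treatment of a single stage uses the weight shift from the proof of Ta-Shma (2015), and that idea is not ours. The contributions here are a way to iterate it through adaptive stages under rough densities, the exclusion of thin pieces, and the algorithms that follow.

## 2 Adaptive Flux

Let $X_1,\dots,X_m$ be independent real variables with densities at most $\kappa\ge1$. Give $\Theta=[0,1]^p$ the supremum norm.

A *scheme* is a finite rooted tree of height at most $n$. Each nonroot node $v$ has a block $B_v\subseteq[m]$, and the blocks on any path from the root are disjoint. Let $C_v$ be the union of the blocks on the path to $v$, including $B_v$. These coordinates are *consumed*. Put $U_v=[m]\setminus C_v$.

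Each nonroot node has a real score $s_v(x,\theta)$. It is Borel in $x\in\mathbb R^m$, continuous in $\theta$, and depends on $x$ only through $x_{C_v}$. It is nondecreasing in the coordinates of $B_v$. For distinct siblings $v,w$ we require

$$s_w(x+t\mathbf 1_{B_w\setminus B_v},\theta)\ge s_w(x,\theta)+t\qquad(t\ge0). \tag{3}$$

The dependence on previously consumed coordinates is unrestricted. Finally, for some $\Gamma\ge1$ and all $x$ in the support of $X$,

$$|s_v(x,\theta)-s_v(x,\theta')|\le\Gamma\|\theta-\theta'\|_\infty. \tag{4}$$

The algorithm starts at the root and repeatedly moves to a child of least score. Three kinds of algorithms fit this description.

- *Priority rules.* A block is one item $j$. Its score is $x_j$ plus any function of the item, the parameter, and the previously selected items and their values. Taking $x_j$ to be a negative log weight covers the usual parameterized knapsack and independent-set heuristics. Prim's algorithm, Dijkstra's algorithm, and A\* without reopening select an edge leaving the explored set in this way.
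- *Linkage.* There is one coordinate for each pair of points. Merging clusters $A$ and $A'$ consumes $A\times A'$. Minima, maxima, averages, and their convex combinations satisfy (3). So do power means in logarithmic coordinates.
- *Repeated optimization.* Each stage minimizes an additive cost over sets of unused coordinates, none containing another. Examples are the repeated removal of a cheapest path or perfect matching. A stage may have exponentially many candidates.

Define the *gap* and the *margin* of a node by

$$h_v=\min_{w\text{ sibling of }v}s_w-s_v,\qquad g_v=\min_{v'\preceq v}h_{v'}.$$

Here $v'\preceq v$ ranges over the nonroot nodes on the path to $v$, and an empty minimum is $+\infty$. A node is *$\delta$-admissible* if $g_v\ge-\delta$. A *run* at $\theta$ is a leaf with $g_v(X,\theta)\ge0$. The runs are exactly the executions possible under some tie-breaking rule.

**Theorem 1 (Adaptive flux bound).** *For every scheme, every fixed $\theta$, and every $\delta\ge0$,*

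$$\mathbb E\,\#\{\delta\text{-admissible leaves}\}\le(1+\kappa n\delta)^m. \tag{5}$$

The proof removes stages from last to first. Raising the unused coordinates by slightly more than $\delta$ turns an approximate last choice into a strict winner. Earlier choices stay admissible, because these coordinates have appeared only in losing candidates. Strict winners exclude one another, so the last stage can be summed out. We pay for the shift by adding mass $\kappa\delta$ at $+\infty$ to each coordinate law. After $n$ stages, the total mass is the right side of (5).

The same proof applies to discrete laws. For weights uniform on $\{1,\dots,W\}$, it bounds the expected number of runs by $(1+n/W)^m$. A single draw of weights can therefore isolate an entire adaptive sequence of optimization problems.

It is essential that comparisons involve unused data. Consider an algorithm that reads $X_1\in[0,1]$ and then locates $\theta-X_1$ in $[-1,1]$ by $n-1$ bisection steps. Each of its transition equations obeys (1). Nevertheless, it has at least $2^{n-2}$ executions on every instance.

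## 3 Vector Items and Dependent Data

Monotonicity can be dropped when items are selected one at a time. This gives a smoothed version of the adaptive priority model of Borodin et al. (2003).

**Proposition 2 (Arbitrary priorities).** *Let the $X_j$ be independent elements of arbitrary measurable spaces. Suppose every block is one item and siblings have different items. In place of monotonicity and (3), assume that each score has density at most $\kappa$ whenever $\theta$ and the previously consumed items are fixed. Then (5) holds.*

For example, a vector item may have score $a+\langle X_j,u\rangle$, where $a$ and the unit vector $u$ depend on the parameter and the history. One can then take $\kappa$ to be the largest of the constants $\mathcal R_0$ in (1). Corollaries 4 and 10 below use only (4) and (5), so they also hold in this model.

Independence can be replaced by log-concave domination at polynomial cost. Throughout, $C$ denotes a universal constant that may change between statements.

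**Proposition 3 (Log-concave domination).** *Suppose the density of $X$ is at most $A$ times a log-concave density with covariance at least $\sigma^2I$, where $\sigma\le1$. Put $\kappa=18m^{3/2}/\sigma$. Then the law of $X$ is at most $CA$ times a mixture of uniform laws on cubes of side $1/\kappa$ that meet its support.*

Each component is a product law with marginal densities $\kappa$. Suppose (4) holds on these cubes. Then every single-instance probability and expectation bound in this paper holds for $X$ after multiplication by $CA$.

## 4 Sharp Transition Bounds

A *transition* is a parameter with more than one run. Away from transitions, the run is locally constant. Let $M$ be the number of leaves that are runs somewhere in $\Theta$, and recall that $\Lambda=\kappa mn\Gamma$.

**Corollary 4 (Transitions and pieces).** *For every cube $Q\subseteq\Theta$ of side $r$,*

$$\mathbb P\{\text{more than one run occurs in }Q\}\le e^{\Lambda r}-1. \tag{6}$$

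*Moreover,*

$$\mathbb EM\le(e\lceil\Lambda/p\rceil)^p. \tag{7}$$

*If $p=1$, the expected number of transitions is at most $\Lambda$.*

*Proof.* Finite gaps are $2\Gamma$-Lipschitz, so every run in $Q$ is $\Gamma r$-admissible at the center of $Q$. The number of such runs is at least one and has mean at most $e^{\Lambda r}$. This gives (6). Dividing $\Theta$ into $q^p$ cubes with $q=\lceil\Lambda/p\rceil$ gives (7).

For $p=1$, divide $\Theta$ into $q$ intervals. Any finite set of transitions lies in distinct intervals when $q$ is large. Fatou's lemma bounds the expected count by $\lim_q q(e^{\Lambda/q}-1)=\Lambda$. ∎

Selecting items in sorted order already attains these rates.

**Proposition 5 (Lower bounds).** *For even $m>n$ and all $\kappa,\Gamma\ge1$, there is a one-parameter scheme with*

$$\liminf_{r\downarrow0}\frac{\mathbb P\{[0,r]\text{ contains a transition}\}}{r}\ge\frac\Lambda2.$$

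*For $\kappa=\Gamma=1$ and $m=n$ divisible by $2p$, there is a $p$-parameter scheme with $\mathbb EM\ge(1+\Lambda/(8p^2))^p$.*

## 5 No Thin Pieces

A small number of pieces does not by itself give an algorithm, since the best piece could be too small to find. We now exclude this possibility.

Call a scheme *greedy* if sibling blocks are disjoint and at least one of the following holds.

- (G1) Every score depends on $x$ only through its own block.
- (G2) Every block has at most one element.

Linkage satisfies (G1), which still allows any dependence on the sequence of earlier choices. Priority rules satisfy (G2).

**Lemma 6 (Few simultaneous ties).** *Fix a greedy scheme, a parameter, $\delta>0$, and $k\ge1$. The probability that some $\delta$-admissible leaf has at least $2k$ nodes of gap at most $\delta$ on its path is at most*

$$(3\kappa m^2n^2\delta)^k(1+\kappa n\delta)^m.$$

Call the instance *$\epsilon$-ambiguous* if some leaf satisfies

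$$-\epsilon\le\max_{\theta\in\Theta}g_v(X,\theta)<\epsilon.$$

**Theorem 7 (No thin pieces).** *Put $c_p=(p+1)^{-(2p+1)}$. For every greedy scheme and $0<\epsilon<1$,*

$$\mathbb P\{X\text{ is }\epsilon\text{-ambiguous}\}\le(C\Lambda)^{2p+2}\epsilon^{c_p}. \tag{8}$$

*Consequently, for $0<\beta<1$, a fixed grid of $(C\Lambda/\beta)^{O_p(1)}$ parameters has the following property with probability at least $1-\beta$. Every run that occurs in $\Theta$ is the unique run at some grid point.*

By Lemma 6, with high probability no parameter has more than $2p+1$ near ties along one admissible path. We repair these ties one at a time by moving the parameter, using a different distance scale for each. A repair fails only if the best available gap in some small cube is almost zero. The shift from Theorem 1 shows that this is unlikely.

Unlike Theorem 1, this result does not extend to the model of Proposition 2. Take three items uniform on $[0,1]$ with first-stage scores $x_1$, $x_2-\theta_1$, and $x_3-\theta_2$. After item 1 is selected, use the scores $x_2-x_1-\theta_1$ and $-(x_3-x_1-\theta_2)$. With probability $1/3$, the selection order $(1,2)$ is possible at exactly one parameter.

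## 6 Exact Configuration

Consider $s$ independent training instances, all of type (G1) or all of type (G2). Running them in succession gives one greedy scheme with $sm$ coordinates and height at most $sn$. By Theorem 7, polynomial grid search exactly minimizes every function of the $s$ runs, with high probability.

To remove the failure probability, we let a Turing machine request binary digits of the coordinates. A family of schemes with size parameter $S\ge m,n,\Gamma$ is *effective* if two conditions hold. First, the children of a node can be listed in time $\operatorname{poly}(S)$. Second, given $\ell$, one can compute in time $\operatorname{poly}(S,\ell)$ a cover of $\Theta$ by rational boxes and, for any requested node $v$ and box, a rational polynomial within $2^{-\ell}$ of $s_v(X,\cdot)$ on that box. Polynomials are written in dense form.

**Theorem 8 (Exact enumeration).** *Fix $p$. For every effective family of greedy schemes, there is an algorithm that lists exactly the runs occurring in $\Theta$. With each run it returns a rational parameter at which that run is unique. The algorithm never errs, does not need to know $\kappa$, and has expected running time polynomial in $S$ and $\kappa$.*

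The algorithm explores all nearly feasible branches and tries to certify a positive margin for each leaf it reaches. If this fails, it increases the precision. Theorem 1 bounds the work at one precision, and Theorem 7 bounds the precision needed.

Power-mean linkage merges the pair of clusters that minimizes

$$D_\alpha(A,A')=\Big(\frac1{|A||A'|}\sum_{a\in A,\,b\in A'}d(a,b)^\alpha\Big)^{1/\alpha},\qquad\alpha\in[-\infty,\infty],$$

with limits taken at $0$ and $\pm\infty$. The next result uses the input model of Sharma (2026).

**Corollary 9 (Power-mean linkage).** *Consider $s$ instances on at most $n\ge2$ points. Suppose all distances are independent, lie in $[1,2]$, and have densities at most $\kappa$. Each instance has at most*

$$2\kappa n^3\sqrt{\log n} \tag{9}$$

*transitions in expectation. Any rational-valued loss computable in polynomial time from the $s$ hierarchies can be minimized exactly over $\alpha\in[-\infty,\infty]$, on a Turing machine, in expected time polynomial in $s,n,\kappa$.*

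## 7 Online Dispersion and Regret

In round $t$, an adversary who knows the past chooses a scheme and coordinate laws obeying the bounds $m,n,\kappa,\Gamma$. The instance is then drawn. The loss at $\theta$ is $c_t(v,\theta)\in[0,1]$, where $v$ is the run at $\theta$ under a fixed tie-breaking rule and $c_t(v,\cdot)$ is $L$-Lipschitz. The function $c_t$ may depend on the past and on the drawn instance. It may not depend on the learner's current random choice.

**Corollary 10 (Dispersion and regret).** *Divide $\Theta$ into $q^p$ cubes with $q\ge\Lambda$. Let $D_Q$ count the rounds, out of $T\ge2$, in which more than one run occurs in $Q$. Then*

$$\mathbb E\max_QD_Q\le\frac{4\Lambda T}q+p\log q. \tag{10}$$

*With full information, exponential weights on a grid has expected regret*

$$O\Big(\sqrt{pT\log((\Lambda+L)T)}\Big) \tag{11}$$

*against the best parameter in $\Theta$. Suppose instead that the learner sees the loss only at parameters sharing the run it played, and that the adversary does not see its choices. Then (11) holds after multiplication by $(e\lceil\Lambda/p\rceil)^{p/2}$.*

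For fixed $p$, the full-information learner runs the underlying algorithm polynomially many times per round. The proof uses no VC bound. For power-mean linkage with losses determined by the hierarchy, the two regret bounds are $O(\sqrt{T\log(\kappa nT)})$ and $\tilde O(\sqrt{\kappa n^3T})$.

## 8 Related Work and Scope

Gupta and Roughgarden (2017) studied smoothed online selection of greedy heuristics with polynomially many candidate transitions. Balcan et al. (2018a, 2020, 2025) developed dispersion for algebraic and Pfaffian boundaries, and Dewasurendra (2026) sharpened the underlying root bounds. These arguments sum over possible boundaries. Balcan et al. (2018b) obtain a polynomial expected transition count for clustering seeds by using the algorithm's own fresh randomness. The output-sensitive algorithms of Balcan et al. (2024) enumerate pieces with linear boundaries in time governed by their number.

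The closest result is the linkage theorem of Sharma (2026). It is proved through sensitivity to one distance and an estimate of the speed of the power mean. We reuse his speed estimate in (9). One-coordinate sensitivity is unavailable for general schemes, since the run can change arbitrarily often as a consumed coordinate varies.

In smoothed optimization, Beier and Vöcking (2006) combine winner gaps with increasing precision and a certifier. Theorem 8 follows that pattern. Röglin and Teng (2009) control the gaps among several best solutions of one problem. Brunsch et al. (2015) analyze a particular adaptive sequence, the successive shortest paths of minimum-cost flow.

Our results have three limits. They do not cover algorithms that revisit data without a fresh coordinate in each comparison, such as general local search or branch and bound. For linkage they perturb distances, and say nothing about perturbed points in low dimension. Finally, Theorems 7 and 8 are proved only for greedy schemes, and their exponents grow quickly with $p$.

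## 9 Conclusion

For algorithms that consume their input irrevocably, the transition constant depends on the number of coordinates and stages and is independent of the number of possible boundaries. This gives polynomial piece counts and regret that is logarithmic in the instance size. For greedy schemes the pieces are also large enough to find. Exact configuration, which is NP-hard in the worst case with one parameter, then takes expected polynomial time for every effective family with a fixed number of parameters.

## A Guide to the Supplement

Appendices B–D prove Theorem 1 and Propositions 2, 3, and 5. Appendices E and F exclude thin pieces. Appendices G and H give the exact algorithm and its linkage application. Appendix I proves the online bounds.

## B Mass at Infinity

We allow coordinates to equal $+\infty$. If $x_{C_v}$ is finite, define the gaps on the path to $v$ by giving score $+\infty$ to every sibling whose block contains an infinite coordinate. Admissibility of $v$ now includes finiteness of $x_{C_v}$.

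Fix $v$ and a finite value of $x_{C_v}$. We use two facts.

- (F1) For $v'\preceq v$, the gap $h_{v'}$ is nondecreasing in $x_{U_v}$. Indeed, $s_{v'}$ is fixed, and a sibling's score involves $U_v$ only through that sibling's own block.
- (F2) For $t\ge0$, we have $h_v(x+t\mathbf 1_{U_v},\theta)\ge h_v(x,\theta)+t$. This is (3), since $B_w\cap U_v=B_w\setminus B_v$ for every sibling $w$.

Let $\mu_j$ be the law of $X_j$ and let $\Delta_\infty$ be the unit mass at $+\infty$. For $a\ge0$, define the finite measure

$$\mu^a=\bigotimes_{j=1}^m(\mu_j+a\Delta_\infty).$$

**Lemma 11 (Shift).** *If a Borel set $W$ is closed under increasing the coordinates in $U$, then for $t\ge0$,*

$$\mu^a\{x:x+t\mathbf 1_U\in W\}\le\mu^{a+\kappa t}(W).$$

*Proof.* Fix all coordinates except one $j\in U$. The section of $W$ is empty or is an upper interval containing $+\infty$. In the second case, translating it by $-t$ adds an interval of length at most $t$, which has $\mu_j$-mass at most $\kappa t$. Increasing the atom at infinity by $\kappa t$ compensates for this.

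By Tonelli's theorem, we may apply this step to the coordinates of $U$ in turn. Every intermediate translate of $W$ has the same monotonicity. Enlarging the factors outside $U$ only increases the measure. ∎

*Proof of Theorem 1.* Extend short paths by only children with empty blocks and score zero, so that all leaves have depth $n$. Fix $t>\delta$. For a node $v$ with parent $v^-$, put

$$W_v=\{x: x_{C_v}\text{ is finite},\ v^-\text{ is }\delta\text{-admissible},\ h_v>0\}.$$

By (F1), this set is closed under increasing the coordinates in $U_v$. If $v$ is $\delta$-admissible at $x$, then $x+t\mathbf 1_{U_v}\in W_v$ by (F1) and (F2). Lemma 11 gives

$$\mu^a\{v\text{ is }\delta\text{-admissible}\}\le\mu^{a+\kappa t}(W_v). \tag{12}$$

The sets $W_v$ belonging to the children of one node are disjoint, because at most one child is a strict winner. They lie in the set where the parent is admissible. Let $N_k(x)$ count the admissible nodes at depth $k$. Summing (12) gives

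$$\int N_k\,d\mu^a\le\int N_{k-1}\,d\mu^{a+\kappa t}.$$

Since $N_0=1$, iteration yields $\mathbb EN_n\le(1+n\kappa t)^m$. Let $t\downarrow\delta$. ∎

For the discrete statement in Section 2, take $\delta=0$ and $t=1/2$. An interval of length $t$ then has mass at most $1/W$, which replaces $\kappa t$.

*Proof of Proposition 2.* Adjoin a point $\infty$ to each item space, and keep the definitions above. It suffices to prove (12) with $t=\delta$.

Fix a finite value of $x_{C_v}$. Each inequality defining admissibility of $v^-$ involves at most one item of $U_v$. The section on which $v^-$ is admissible is therefore empty or is a product $\prod_{j\in U_v}A_j$ with $\infty\in A_j$.

Suppose $j$ is the item of a sibling $w$ of $v$. Admissibility of $v$ intersects $A_j$ with $\{s_w\ge s_v-\delta\}$, whereas $W_v$ intersects it with $\{s_w>s_v\}$. Both resulting sets contain $\infty$, and their $\mu_j$-masses differ by at most $\kappa\delta$. The remaining factors are the same for the two events. Comparing factors and integrating over $x_{C_v}$ proves (12). ∎

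## C Log-Concave Domination

*Proof of Proposition 3.* Translate the reference density $f$ so that its mean is zero. By Theorem 5.14 of Lovász and Vempala (2007), an isotropic log-concave density on $\mathbb R^m$ is at least $e^{-C_0m}$ times its supremum on the Euclidean ball of radius $1/9$, for a universal $C_0$. After whitening, this gives $f(z)\ge e^{-C_0m}\sup f$ whenever $\|z\|_2\le\sigma/9$.

Tile $\mathbb R^m$ by cubes of side $1/\kappa$, and put $t=1/(2m)$. If $x,y$ lie in one cube, then $z=(1-t)(x-y)/t$ has norm at most $\sigma/9$. Since $(1-t)x=(1-t)y+tz$, log-concavity gives

$$f((1-t)x)\ge f(y)^{1-t}f(z)^t\ge e^{-C_0/2}f(y).$$

Let $\bar f$ equal the supremum of $f$ on each cube. Then $f\le\bar f$ and

$$\int\bar f\le e^{C_0/2}(1-t)^{-m}\le2e^{C_0/2}.$$

Discard the cubes that miss the support of $X$, and normalize $\bar f$. This is the required mixture. ∎

## D Lower Bounds from Sorting

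*Proof of Proposition 5.* Let the $X_j$ be uniform on $[0,1/\kappa]$. Give half the items score $x_j+\Gamma\theta$ and the other half score $x_j-\Gamma\theta$. The scheme selects the $n$ lowest items in order.

For $i\le n$, consider the $i$th and $(i+1)$st smallest coordinates. Let $E_i$ be the event that the first has positive slope, the second has negative slope, and their spacing is less than $2\Gamma r$. On $E_i$ the runs at $0$ and $r$ differ, so $[0,r]$ contains a transition. Ranks are independent of order statistics. For small $r$, this gives

$$\mathbb P(E_i)=\frac{(m/2)^2}{m(m-1)}\big\{1-(1-2\kappa\Gamma r)^m\big\}\ge\frac{\kappa m\Gamma r}2-O(r^2).$$

Two distinct spacings have a bounded joint density, so $\mathbb P(E_i\cap E_j)=O(r^2)$ for $i\ne j$. Bonferroni's inequality proves the first claim.

For the second, take $p$ groups of $k=m/p$ items uniform on $[0,1]$, and sort the groups in succession. In group $i$, half the scores are $x_j+\theta_i$ and half are $x_j$. Each of the $k^2/4$ mixed pairs crosses with probability $1/2$. The crossing times are almost surely distinct, and no pair crosses twice. A group therefore has $1+k^2/8$ orders in expectation. The groups are independent and have separate parameters, so these expectations multiply. Finally, $k^2=\Lambda/p^2$. ∎

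## E Simultaneous Ties

*Proof of Lemma 6.* Call a node on a $\delta$-admissible path *tied* if its gap is at most $\delta$. Such a node has a sibling. Deleting subtrees from a scheme leaves a scheme and can only increase the gaps of the surviving nodes.

**Case (G1).** Take tied nodes $v_1,\dots,v_k$ in order of depth. Raise the coordinates of $B_{v_i}$ by $3\delta$, one at a time in index order. Sibling scores do not change. By (3), the gap eventually falls below $-\delta$. Let $j_i$ be the coordinate at which this first happens, and call it the pivot.

The gap is monotone in $x_{j_i}$. With all other coordinates fixed, being the pivot therefore confines $x_{j_i}$ to an interval of length at most $3\delta$. This interval depends only on coordinates in the blocks of $v_i$ and its siblings. In particular, it does not depend on earlier pivots.

There are at most $(mn)^k$ choices of depths and pivots. Fix one, and put $J=\{j_1,\dots,j_k\}$. For a fixed leaf, integrate $X_{j_1},\dots,X_{j_k}$ in this order. Conditional on the coordinates outside $J$, all $k$ interval constraints hold with probability at most $(3\kappa\delta)^k$.

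Now prune the tree. At the depth of $v_i$, keep only nodes whose block contains $j_i$. There is at most one under each parent. At every other depth, delete the nodes whose block meets $J$. Any leaf under consideration survives and remains admissible.

By (G1), admissibility in the pruned tree does not depend on $X_J$. Theorem 1 bounds the sum of its probabilities over leaves by $(1+\kappa n\delta)^m$. The total is at most $(3\kappa mn\delta)^k(1+\kappa n\delta)^m$.

**Case (G2).** Take $2k$ tied nodes. For each, choose a sibling of least score and call its item the runner-up. Join a tied node to the later tied node that consumes its runner-up, if there is one. Each vertex has at most one later neighbor, so this graph is a forest. It has an independent set $v_1,\dots,v_k$.

Write $j_i$ for the item of $v_i$ and $j_i'$ for its runner-up. The sets $J=\{j_i\}$ and $J'=\{j_i'\}$ are disjoint. Fix these items, the depths of the $v_i$, and the depth at which each $j_i'$ is consumed, if it is consumed at all. There are at most $(m^2n^2)^k$ choices. Condition on $X_{J'}$.

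At each specified depth, keep only nodes with the specified item. At the depth of $v_i$, also require that the node had a sibling $w_i$ with item $j_i'$. At all other depths, delete the nodes with items in $J\cup J'$. Again, any leaf under consideration survives and remains admissible.

The tie at $v_i$ implies $|s_{v_i}-s_{w_i}|\le\delta$. By (3), this confines $x_{j_i}$ to $[y_i,y_i+2\delta]$, where $y_i$ is the infimum of the values of $x_{j_i}$ for which $s_{v_i}\ge s_{w_i}-\delta$. The number $y_i$ is finite. It is a Borel function of $X_{J'}$ and the data consumed before $v_i$.

For each leaf, substitute $x_{j_i}=y_i+z_i$. This change of variables is triangular and preserves Lebesgue measure. The probability associated with the leaf is thus at most

$$\kappa^k\int_{[0,2\delta]^k}\mathbb P\{\text{the leaf is admissible after pruning and substitution}\}\,dz.$$

For fixed $z$, each substituted value is a function of an ancestor and of previously consumed data. The pruned tree is therefore a scheme on the coordinates outside $J\cup J'$. Its forced nodes are only children, to which we assign empty blocks. Theorem 1 bounds the sum of the integrands by $(1+\kappa n\delta)^m$. The total is at most $(2\kappa m^2n^2\delta)^k(1+\kappa n\delta)^m$. ∎

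## F Repairing Near Ties

*Proof of Theorem 7.* Let $q=\lfloor\epsilon^{-c_p}\rfloor$. If $q<6\Lambda$, then (8) is trivial for $C\ge7$. Otherwise put $\rho=1/q$ and $I=2p+1$, and define

$$r_I=\rho,\qquad r_{i-1}=r_i^{p+1},\qquad\tau_i=5\Gamma r_i.$$

Then $\epsilon\le r_0$, $r_{i-1}\le r_i/6$, and $6\Lambda\rho\le1$. Each $1/r_i$ is an integer, so closed cubes of side $r_i$ tile $\Theta$. We exclude two events and then argue deterministically.

**Too many ties.** Suppose that at some parameter an $\epsilon$-admissible leaf has more than $I$ gaps at most $\tau_I$ on its path. Move to the center of a cube of side $\rho$ containing that parameter. There the event of Lemma 6 occurs with $k=p+1$ and $\delta=6\Gamma\rho$. A union bound shows that this has probability at most

$$\rho^{-p}\,e\,(18\Lambda^2\rho)^{p+1}=e\,(18\Lambda^2)^{p+1}\rho. \tag{13}$$

**A critical cube.** Fix $1\le i\le I$ and a cube $Q$ of side $r_i$. For a node $v$ with parent $v^-$, let $V_v(\tau)$ be the set of $x$ for which $x_{C_v}$ is finite and

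$$\exists\theta\in Q:\quad g_{v^-}(x,\theta)\ge-\epsilon,\quad h_v(x,\theta)\ge\tau.$$

This set is Borel, by compactness and continuity in $\theta$. Call $(v,Q)$ *critical* if $X\in V_v(-\epsilon)\setminus V_v(\tau_{i-1})$.

Put $t=\epsilon+\tau_{i-1}\le6\Gamma r_{i-1}$. By (F1), the set $V_v(\tau_{i-1})$ is closed under increasing the coordinates in $U_v$. By (F1) and (F2), adding $t\mathbf 1_{U_v}$ maps $V_v(-\epsilon)$ into it. Let $X^J$ be $X$ with the coordinates in $J$ replaced by $+\infty$. Lemma 11 gives

$$\begin{aligned}\mathbb P\{(v,Q)\text{ is critical}\}&\le\mu^{\kappa t}(V_v(\tau_{i-1}))-\mu^0(V_v(\tau_{i-1}))\\&=\sum_{J\ne\emptyset}(\kappa t)^{|J|}\,\mathbb P\{X^J\in V_v(\tau_{i-1})\}.\end{aligned}$$

Consider the scheme obtained by deleting all nodes whose blocks meet $J$. If $X^J\in V_v(\tau_{i-1})$, then $v$ belongs to this scheme and is $2\Gamma\rho$-admissible in it at the center of $Q$. Truncate this scheme at a fixed depth and apply Theorem 1. The last probabilities, summed over nodes of that depth, are at most $e^{2\Lambda\rho}\le2$.

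Since $\kappa mt\le1$, we have $(1+\kappa t)^m-1\le2\kappa mt$. There are $n$ depths and $r_i^{-p}$ cubes at level $i$. Hence some pair is critical with probability at most

$$\sum_{i=1}^I n\,r_i^{-p}\cdot24\kappa m\Gamma r_{i-1}=24\Lambda\sum_{i=1}^Ir_i\le48\Lambda\rho. \tag{14}$$

**The repair.** Assume that no pair is critical. We prove the following claim for all $0\le i\le I$, by induction on the depth of $v$.

*If $g_v(\theta)\ge-\epsilon$ and at most $i$ nodes on the path to $v$ have gap at most $\tau_i$ at $\theta$, then some $\theta''$ within distance $2r_i$ of $\theta$ has $g_v(\theta'')\ge\epsilon$.*

The claim is immediate at the root. Suppose first that $h_v(\theta)>\tau_i$. Apply the claim to $v^-$ with the same $i$ and $\theta$. The resulting point satisfies $h_v(\theta'')\ge\tau_i-4\Gamma r_i\ge\epsilon$, as required.

Suppose next that $h_v(\theta)\le\tau_i$. Then $i\ge1$, and the path to $v^-$ has at most $i-1$ gaps at most $\tau_i$ at $\theta$. Let $Q$ be a cube of side $r_i$ containing $\theta$. The point $\theta$ shows that $X\in V_v(-\epsilon)$. Since $(v,Q)$ is not critical, some $\theta'\in Q$ satisfies

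$$g_{v^-}(\theta')\ge-\epsilon,\qquad h_v(\theta')\ge\tau_{i-1}.$$

A gap that is at most $\tau_{i-1}$ at $\theta'$ is at most $\tau_{i-1}+2\Gamma r_i\le\tau_i$ at $\theta$. The claim therefore applies to $v^-$ and $\theta'$ with index $i-1$. It gives a point $\theta''$ within $2r_{i-1}$ of $\theta'$ with $g_{v^-}(\theta'')\ge\epsilon$. This point also satisfies

$$h_v(\theta'')\ge\tau_{i-1}-4\Gamma r_{i-1}\ge\epsilon,\qquad\|\theta''-\theta\|_\infty\le r_i+2r_{i-1}\le2r_i.$$

The induction is complete.

Outside the events bounded in (13) and (14), the claim with $i=I$ applies to every leaf at every parameter where it is $\epsilon$-admissible. The instance is then not $\epsilon$-ambiguous. Since $\rho\le2\epsilon^{c_p}$, this proves (8).

For the grid statement, choose $\epsilon$ so that the right side of (8) equals $\beta$. Use the centers of a tiling by $(\lfloor\Gamma/\epsilon\rfloor+1)^p$ cubes. If the instance is not ambiguous, every run has margin at least $\epsilon$ somewhere. Its margin at a nearest center is positive, so it is the unique run there. ∎

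## G The Certified Algorithm

We use the following fact from Basu et al. (2006, Chapter 13). In a fixed number of variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in its dense encoding length. For a feasible system, one can also approximate a solution to $b$ bits in time polynomial in that length and $b$.

*Proof of Theorem 8.* A node of a greedy scheme has at most $m$ children. Put $\ell_0=\lceil n\log_2m\rceil+3$, so there are at most $2^{\ell_0}$ leaves. For $\ell=\ell_0,\ell_0+1,\dots$, set $\xi=2^{-\ell}$. On each box, the polynomial approximations define margins $\tilde g_v$ within $2\xi$ of $g_v$. Round $\ell$ has three steps.

1. Explore the tree from the root. Keep a node, and examine its children, if $\tilde g_v\ge-2\xi$ somewhere in some box.
2. Certify a kept leaf if $\tilde g_v\ge3\xi$ somewhere in some box.
3. If every kept leaf is certified, output these leaves and stop.

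Each test concerns at most $mn$ polynomial inequalities in a box.

Every run is kept, together with its ancestors. A certified leaf has true margin at least $\xi$ at its witness. It has positive margin at any rational parameter within $\xi/(4S)$ of that witness. Thus the output is correct, and the required parameters can be computed.

A kept leaf has true margin at least $-4\xi$ somewhere. If the instance is not $5\xi$-ambiguous, the leaf has margin at least $5\xi$ somewhere and is certified. By Theorem 7, round $\ell+1$ is reached with probability at most $\operatorname{poly}(S,\kappa)\,2^{-c_p\ell}$.

Let $M_\ell$ count the leaves that are $4\xi$-admissible somewhere. Every kept node has such a leaf below it, obtained by continuing greedily. The cost of round $\ell$ is therefore at most $\operatorname{poly}(S,\ell)M_\ell$.

If $4\xi\kappa mn\le1$, apply Theorem 1 at the centers of $\lceil\Lambda\rceil^p$ cubes with $\delta=2/(\kappa mn)$. This gives $\mathbb EM_\ell\le e^2\lceil\Lambda\rceil^p$. Otherwise $M_\ell\le2^\ell<4\kappa mn$. The rounds with $\ell\le2\ell_0/c_p$ consequently have polynomial total expected cost.

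For later rounds, use $M_\ell\le2^{\ell_0}\le2^{c_p\ell/2}$. Their total expected cost is at most

$$\sum_\ell\operatorname{poly}(S,\kappa,\ell)\,2^{-c_p\ell/2},$$

which is also polynomial. ∎

## H Power Means

*Proof of Corollary 9.* Use the coordinates $x_{ab}=\log d(a,b)\in[0,\log2]$. Their densities are at most $2\kappa$. For a block $B$, put

$$\psi(\alpha)=\log\Big(\frac1{|B|}\sum_{j\in B}e^{\alpha x_j}\Big),$$

and use the score $\log D_\alpha=\psi(\alpha)/\alpha$. It is nondecreasing in $x_B$ and increases by $t$ when the whole block is raised by $t$. The scheme is greedy of type (G1).

The derivative of the score is $(\alpha\psi'-\psi)/\alpha^2$. Its numerator is the relative entropy of the tilted law on $B$ with respect to the uniform law, so it lies in $[0,2\log n]$. The numerator also equals $\int_0^\alpha t\psi''(t)\,dt$, and the variance $\psi''$ is at most $(\log2)^2/4$. This recovers the speed bound of Sharma (2026):

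$$\Big|\frac{\partial\log D_\alpha}{\partial\alpha}\Big|\le\min\Big\{\frac{(\log2)^2}8,\frac{2\log n}{\alpha^2}\Big\}. \tag{15}$$

The right side has integral $2\log2\sqrt{\log n}$ over $\mathbb R$. Reparameterizing by its normalized primitive gives a scheme on $[0,1]$ with this value of $\Gamma$. Corollary 4 bounds the expected number of transitions by

$$2\kappa\binom n2(n-1)\cdot2\log2\sqrt{\log n}\le2\kappa n^3\sqrt{\log n}.$$

For ERM, concatenate the instances. We apply Theorem 8 in each of the three charts $\alpha=2\theta-1$, $\alpha=1/\theta$, and $\alpha=-1/\theta$. By (15), we may take $\Gamma=2\log n$ in each. It remains to verify effectiveness.

For complex $|\alpha|\le2$, every $e^{\alpha x_j}$ has modulus in $[1/4,4]$ and argument of magnitude at most $2\log2<\pi/2$. Hence $\psi(\alpha)/\alpha$ is analytic and bounded there by a constant. In the first chart, this covers the disc of radius $1/2$ about every $\theta_0\in[0,1]$.

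In the second chart, put $x_*=\max_{j\in B}x_j$ and $Z(\alpha)=\sum_{j\in B}e^{-\alpha(x_*-x_j)}$. The score is

$$x_*+\theta\log\big(Z(1/\theta)/|B|\big).$$

For real $\theta$ it is within $2\theta\log n$ of $x_*$. A rational constant therefore suffices on $[0,2^{-\ell-2}/n]$.

Now let $\theta_0>0$ and $a=1/\theta_0$. If $|\theta-\theta_0|\le\theta_0/(4n^2)$, then $|1/\theta-a|\le a/(2n^2)$. On the latter disc, each term of $Z$ has derivative of modulus at most $1/(e\operatorname{Re}\alpha)\le1/a$. Thus $|Z(1/\theta)-Z(a)|\le1/2$, while $1\le Z(a)\le n^2$. The score is analytic and $O(\log n)$ on the disc about $\theta_0$. The third chart is identical after negating $x$.

Finally, suppose a function is analytic and bounded by $H$ on a disc of radius $R$. Interpolate it at $D+1$ equally spaced points of a real interval lying within $R/16$ of the center. Cauchy's estimate bounds the error on that interval by $H4^{-D-1}$. Errors in the node values are amplified by at most $2^D$.

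It therefore suffices to take $D=O(\ell+\log n)$ and to evaluate the scores at rational nodes to $O(\ell+\log n)$ bits. Standard evaluation of exponentials and logarithms does this in polynomial time. A constant number of intervals covers the first chart. In the other charts, $O(n^2(\ell+\log n))$ intervals with geometrically spaced rational endpoints suffice.

The family is effective. We list all runs in the three charts and return a parameter whose hierarchies have least loss. ∎

## I Online Bounds

*Proof of Corollary 10.* Conditional on the past, (6) shows that a round contributes to $D_Q$ with probability at most $e^{\Lambda/q}-1\le2\Lambda/q$. Iterated conditioning gives $\mathbb Ee^{D_Q}\le\exp(4\Lambda T/q)$. By Jensen's inequality,

$$\mathbb E\max_QD_Q\le\log\sum_Q\mathbb Ee^{D_Q},$$

which proves (10).

Take $q=\lceil(\Lambda+L)\sqrt T\rceil$. Replace a comparator by the center of its cube $Q$. This costs at most one in each of the $D_Q$ exceptional rounds and at most $L/q$ in every other round. The expected total cost is at most $4\sqrt T+p\log q$. We may assume $p\log q\le T$, since otherwise the regret bounds are trivial.

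Run exponential weights on the $q^p$ centers with step size $\eta$. For nonnegative loss vectors $\hat\ell_t$, its distributions $\pi_t$ satisfy the standard inequality

$$\sum_t\langle\pi_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\theta)\le\frac{p\log q}\eta+\frac\eta2\sum_t\langle\pi_t,\hat\ell_t^2\rangle$$

for every center $\theta$. With full information, use the true losses and optimize $\eta$. This proves (11).

With semi-bandit feedback, use the importance-weighted estimate of Alon et al. (2017) and Balcan et al. (2020). Partition the centers by their run. On the observed class, divide the loss by the $\pi_t$-mass of that class, and use zero elsewhere.

Condition on the entire instance and loss sequence, which is independent of the learner's randomness. The estimate is unbiased, and the expectation of $\langle\pi_t,\hat\ell_t^2\rangle$ is at most the number of classes. By (7), that number has mean at most $(e\lceil\Lambda/p\rceil)^p$. Optimizing $\eta$ proves the last assertion. ∎
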